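# THE CENTRAL LIMIT THEOREM FOR THE EMPIRICAL WASSERSTEIN DISTANCE HAS NO CONCAVE CRITERION IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

Let $P_n$ be the empirical measure of an i.i.d. sample from $P$. On the line, $\sqrt n\,W_1(P_n,P)$ has a limit law exactly when $\int\sqrt{F(1-F)}$ is finite, and this concave functional of $P$ also gives the limit of the mean. We show that nothing of this kind holds on $[0,1]^3$. For any absolute norm $\nu$ on $\mathbb R^N$ there are finitely supported laws $Q_1,\dots,Q_N$ on the cube such that, for every mixture $P=\sum\lambda_kQ_k$, the limit of $\sqrt n\,\mathbb EW_1(P_n,P)$ is $\nu(\sqrt{\lambda_1},\dots,\sqrt{\lambda_N})$ up to a factor arbitrarily close to 1. We deduce that a law can satisfy the central limit theorem and yet be a mixture of laws for each of which $\sqrt n\,W_1$ tends to infinity in probability. Thus, in dimension three and higher, no functional that is concave under mixing characterizes the central limit theorem, or gives the order of $\mathbb EW_1(P_n,P)$ uniformly in $n$ and $P$.

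*Key words and phrases.* Empirical processes, Wasserstein distance, Donsker classes, mixtures, electrical networks.

## 1. Introduction

For a finite signed measure $\mu$ on a metric space with base point $0$, set

$$\|\mu\|:=\sup\Big\{\int f\,d\mu:\ f\text{ is 1-Lipschitz},\ f(0)=0\Big\}.\tag{1.1}$$

By Kantorovich duality, $W_1(P,Q)=\|P-Q\|$. Let $P_n$ be the empirical measure of $n$ independent observations from a law $P$ on $\mathbb R^d$. We say that $P$ *satisfies the CLT* if $\sqrt n(P_n-P)$ converges in law in the Banach space defined by (1.1), that is, if the functions in (1.1) form a $P$-Donsker class. We write

$$e_n(P):=\mathbb EW_1(P_n,P),\qquad\Gamma(P):=\lim_{n\to\infty}\sqrt n\,e_n(P).$$

The limit exists, for instance, when $P$ has finite support. On the line these notions are completely understood.

**THEOREM 1.1** [del Barrio, Giné and Matrán (1999), Theorems 2.1 and 2.4; Bobkov and Ledoux (2019), Chapter 3]. *Let $P$ be a law on $\mathbb R$ with finite mean and distribution function $F$, and let $V=F(1-F)$.*

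(a) *The CLT for $P$, stochastic boundedness of $\sqrt n\,W_1(P_n,P)$ and finiteness of $\int\sqrt V$ are equivalent. When they hold, $\Gamma(P)=\sqrt{2/\pi}\int\sqrt V$.*

(b) *$e_n(P)$ is within universal constant factors of $\int\min(V,\sqrt{V/n})$.*

We ask whether this theorem has a multivariate form. Many upper bounds and sufficient conditions are known in $\mathbb R^d$. They use covering numbers [Dudley (1969)], sums such as $\sum_A\operatorname{diam}(A)\min(P(A),\sqrt{P(A)/n})$ over nested partitions [Dereich, Scheutzow and Schottstedt (2013), Fournier and Guillin (2015), Weed and Bach (2019)], weighted sums of $\sqrt{P\{x\}}$ [Tameling, Sommerfeld and Munk (2019)], or the Poisson equation [Ambrosio, Stra and Trevisan (2019)]. See also Giné and Zinn (1986) and, for the present state of the limit theory, del Barrio, González-Sanz, Loubes and Rodríguez-Vítores (2025). One may hope that a sufficiently refined bound of this type is sharp for every $P$.

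Such expressions share a simple property with those of Theorem 1.1. Call a functional $\Psi$ with values in $[0,\infty]$ *quasiconcave* if

$$\Psi\Big(\int_0^1Q_\theta\,d\theta\Big)\ge\inf_\theta\Psi(Q_\theta)\tag{1.2}$$

for every measurable family of laws $Q_\theta$. By Jensen's inequality, (1.2) holds for $\Psi(P)=\int\phi_t(V_t(P))\,\tau(dt)$ whenever $\tau$ is $\sigma$-finite, $\phi_t\ge0$ is concave and nondecreasing, and $V_t(P)$ is a probability, the mean of a nonnegative function, or a variance. It is preserved by arbitrary infima, so that partitions, kernels and smoothing parameters may be adapted to $P$. Entropy integrals of the support satisfy it too.

Property (1.2) expresses the idea that a mixture cannot be easier to estimate than all of its components. Our first theorem shows that in three dimensions this fails as badly as possible. Recall that a norm on $\mathbb R^N$ is *absolute* if it depends only on the absolute values of the coordinates. It is then nondecreasing in each of these.

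**THEOREM 1.2.** *Let $\nu$ be an absolute norm on $\mathbb R^N$ and let $\varepsilon>0$. There are finitely supported laws $Q_1,\dots,Q_N$ on $[0,1]^3$ such that, for every probability vector $\lambda$, the mixture $Q_\lambda=\sum\lambda_kQ_k$ satisfies*

$$(1-\varepsilon)\,\nu(\sqrt\lambda)\le\Gamma(Q_\lambda)\le(1+\varepsilon)\,\nu(\sqrt\lambda),\qquad\sup_n\sqrt n\,e_n(Q_\lambda)\le6\,\nu(\sqrt\lambda),$$

*where $\sqrt\lambda=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_N})$.*

Conversely, for any finitely supported laws on the cube, $\Gamma(Q_\lambda)$ is within $\sqrt3$ of an absolute seminorm of $\sqrt\lambda$ (Remark 2.1). So, up to an additive constant, the theorem describes all the ways in which $\Gamma$ can depend on the weights. The maximum norm gives $N$ laws with $\Gamma\approx1$ whose average has $\Gamma\approx N^{-1/2}$, and no metric space allows a smaller ratio.

**THEOREM 1.3.** *There is a measurable family of discrete laws $Q_\theta$, $\theta\in[0,1)$, on $[0,1]^3$ with the following property. Let $\pi$ be a law on $[0,1)$ and $P=\int Q_\theta\,\pi(d\theta)$. Then $P$ satisfies the CLT if and only if*

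$$\int_0^1\sqrt{\sup_x\pi[x,x+t]}\ \frac{dt}t<\infty.\tag{1.3}$$

*If (1.3) fails, then $\sqrt n\,W_1(P_n,P)\to\infty$ in probability. In particular, this divergence holds for every $Q_\theta$, whereas $\int_0^1Q_\theta\,d\theta$ satisfies the CLT.*

**COROLLARY 1.4.** *Let $d\ge3$ and consider laws on $[0,1]^d$.*

(a) *There is a law $P$ which satisfies the CLT, but has $\Psi(P)=\infty$ for every quasiconcave $\Psi$ whose finiteness is a sufficient condition for stochastic boundedness of $\sqrt n\,W_1$.*

(b) *There are no quasiconcave functionals $\Psi_n$ and constant $C$ such that $C^{-1}\Psi_n(P)\le e_n(P)\le C\Psi_n(P)$ for all $n$ and all $P$.*

Theorem 1.1(a) comes from the central limit theorem in $L_1$. Part (a) of the corollary shows that this method cannot reach all the laws satisfying the CLT in $\mathbb R^3$. Indeed, if $W_1(Q,Q')\le\int|\int k_t\,d(Q-Q')|\,\tau(dt)$ whenever the right side is defined, then $\int(\operatorname{Var}_Pk_t)^{1/2}\tau(dt)$ is a quasiconcave bound for $\sqrt n\,e_n(P)$. It is therefore infinite for our $P$, whatever the kernel.

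The norm (1.1) is known not to embed in $L_1$ when $d=2$ [Naor and Schechtman (2007)], and to have no finite cotype over $\ell_1$ [Bourgain (1986)]. Such results concern arbitrary signed measures and do not decide our question. Apart from centering, the limit of an empirical process puts *independent* charges on distinct points, and only their variances can be chosen. To our knowledge, Theorem 1.2 is new even if the cube is replaced by a metric space of one's choice.

The article is organized as follows.

1. Section 2 replaces the empirical process by Gaussian and Poisson noise.
2. Section 3 realizes every absolute norm on a finite metric space. Sources at many scales are arranged so that their transports pass through the same points and can be carried out together.
3. Sections 4 and 5 transfer any finite metric space, with its independent noise, into the cube.
4. Section 6 proves the results stated above.

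Two earlier ideas are used. Building a Lipschitz function from independent bumps, suppressed where the slope has grown too large, goes back to Ajtai, Komlós and Tusnády (1984). Representing a metric space in $\mathbb R^3$ by disjoint wires with prescribed gaps is due to Andoni, Naor and Neiman (2018). They treat $W_p$ for $p>1$, where travel along a wire can be made almost free, and their construction degenerates at $p=1$. Here the cost of the wires is removed by cancellation, one coordinate direction at a time. Our laws have extremely large supports, and we make no claim about $d=2$.

## 2. Gaussian and Poisson noise

We write $|\mu|$ for total variation. For a finitely supported measure $p\ge0$, define

$$\xi_p^s:=s^{-1/2}\sum_x(\Pi_x-\Pi_x')\delta_x\quad(0<s<\infty),\qquad\xi_p^\infty:=\sum_x\sqrt{p\{x\}}\,g_x\delta_x.$$

Here all the variables are independent, $\Pi_x$ and $\Pi'_x$ are Poisson with mean $sp\{x\}/2$, and $g_x$ is standard normal. The charges of $\xi^s_p$ are thus independent and symmetric, with variances $p\{x\}$. Set

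$$\gamma_s(p):=\mathbb E\|\xi_p^s\|,\qquad\gamma^*(p):=\sup_{0<s\le\infty}\gamma_s(p).$$

For $t>0$, and with independent summands in the first identity,

$$\xi^s_{p+p'}=_d\xi_p^s+\xi_{p'}^s,\qquad\xi^s_{t^2p}=_dt\,\xi_p^{t^2s}.\tag{2.1}$$

**LEMMA 2.1.** *Let $P$ be a law, $A$ a finite set and $G_n=\sqrt n(P_n-P)$. Then $\mathbb E\|G_n|_A\|\le4\gamma_n(P|_A)$. If $P$ has finite support, then $|\Gamma(P)-\gamma_\infty(P)|\le\|P\|$.*

PROOF. Let $Y_{ij}$ be independent copies of $rI_A(X)\delta_X$, where $X$ has law $P$ and $r$ is an independent random sign. Let $N_i$ be independent Poisson variables with mean 1. Conditioning on the $Y_{i1}$, Jensen's inequality gives

$$(1-e^{-1})\,\mathbb E\Big\|\sum_{i\le n}Y_{i1}\Big\|\le\mathbb E\Big\|\sum_{i\le n}\sum_{j\le N_i}Y_{ij}\Big\|=\sqrt n\,\gamma_n(P|_A).$$

The first assertion follows by symmetrization. If $P$ has finite support, then $G_n$ converges in law, with moments, to $\xi_P^\infty-gP$, where $g$ is the total charge of $\xi^\infty_P$. Since $g$ is standard normal, the second assertion follows. □

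REMARK 2.1. By (2.1), $\gamma_\infty(Q_\lambda)=\mathbb E\|\sum\sqrt{\lambda_k}\,\xi^\infty_{Q_k}\|$, which is an absolute seminorm of $\sqrt\lambda$. On the unit cube it is within $\sqrt3$ of $\Gamma(Q_\lambda)$. Also, the limiting Gaussian measure for $Q_\lambda$ is distributed as $\sqrt{\lambda_k}$ times the one for $Q_k$ plus an independent centered term. Hence $\Gamma(Q_\lambda)\ge\sqrt{\lambda_k}\,\Gamma(Q_k)$ in any metric space.

## 3. Mixtures on finite metric spaces

Suppose that each coordinate of $\mathbb R^D$ has one of $K$ *colors*. Let $d_k(x)$ be the sum of $|x_i|$ over the coordinates of color $k$, so that $|x|_1=\sum_kd_k(x)$.

An *$\varepsilon$-system with $K$ colors* consists of such a space, a compactly supported probability measure $m$ on it, and finitely many *sources* $\alpha$. A source has a position $x_\alpha$, an amplitude $\sigma_\alpha>0$, a measure $m_\alpha\ge0$ and a direction $i_\alpha\le D$, whose color it shares. We require the following.

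(S1) For each $k$, $\sum_{\alpha\text{ of color }k}m_\alpha\le m$.

(S2) If the $\xi_\alpha$ are independent and centered, with $\mathbb E\xi_\alpha^2\le1$, then

$$\mathbb E\sup_f\Big|\sum_\alpha\xi_\alpha\Big(\sigma_\alpha f(x_\alpha)-\int\partial_{i_\alpha}f\,dm_\alpha\Big)\Big|\le\varepsilon,$$

where $f$ runs over the $C^1$ functions with $f(0)=0$ and $|\partial_if|\le1$ for all $i$.

(S3) Let $r_\alpha$ be independent random signs. For each $k$ there is a function $f_k$ on $\mathbb R^D$, depending only on the signs of color $k$, such that $f_k(0)=0$,

$$|f_k(x)-f_k(y)|\le d_k(x-y)+\varepsilon|x-y|_1,\qquad\mathbb E\sum_{\alpha\text{ of color }k}\sigma_\alpha r_\alpha f_k(x_\alpha)\ge1-\varepsilon.$$

Taking the odd part of $f_k$ as a function of the signs, we may assume $\mathbb Ef_k=0$. Informally, (S3) says that each color needs one unit of transport in its own directions, and (S1) and (S2) say that all these transports can be carried by the same measure $m$.

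**PROPOSITION 3.1.** *For all $K\ge1$ and $\varepsilon>0$ there is an $\varepsilon$-system with $K$ colors.*

PROOF. For $K=1$, take $D=1$, one source of amplitude 1 at the point 1, and $m=m_\alpha$ uniform on $[0,1]$. Given an $\varepsilon$-system with $K$ colors, $\varepsilon<1$, we construct a $6\varepsilon$-system with $K+1$ colors.

Let $R$ bound $|x|_1$ on the support of $m$ and at the sources. Choose $\kappa>0$ with $\kappa\sum\sigma_\alpha\le\varepsilon$, and an integer $n\ge2R/(\kappa\varepsilon)$. Let $\tilde m$ be a finitely supported law on $\operatorname{supp}m$ whose Wasserstein distance to $m$, for $|\cdot|_1$, is at most $\kappa\varepsilon$.

The *$B$-fold average* of the system lives on $(\mathbb R^D)^B$. It has one copy of the system in each factor, with amplitudes and measures divided by $B$. Its $m$, $\tilde m$ and $f_k$ are the sums of those of the copies. It is again an $\varepsilon$-system, and the same $R$, $\kappa$ and $n$ serve for it, but $\sum\sigma_\alpha^2$ is divided by $B$.

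Let $e$ be a new coordinate vector of color $K+1$. Let $\rho\in(0,1/2)$ be small and $U=\lceil\rho^{-3/2}\rceil$. A *segment* $S=(y,I,w)$ is the set $y+Ie$ with weight $w$, where $I\subset[0,1]$ is an interval and $y$ has no component along $e$. Its mass is $|S|=w|I|$. Generation 0 consists of $(0,[0,1],1)$. Each segment $S$ of generation less than $U$ is treated as follows.

Cut $I$ into $n$ intervals of length $\ell$. Cut each of these into a *middle* of length $\rho\ell$ and two equal *flanks*. Put $\delta=\rho\ell/\kappa$. Choose an average of the given system for which

$$\Big(\sum\sigma_\alpha^2\Big)^{1/2}\le\frac{\varepsilon\delta}{1+|y|_1},\tag{3.1}$$

and place it in new coordinates, used for no other segment. In connection with $S$, the symbols $x_\alpha,\sigma_\alpha,m_\alpha,m,\tilde m$ refer to this average.

For each middle $C$, with center $t_C$, put $c_C=w\rho\ell=w\kappa\delta$. Create a copy of each source $\alpha$, with the same direction, position $y+t_Ce+\delta x_\alpha$ and amplitude $w\kappa\sigma_\alpha$. Its measure is $c_C$ times the image of $\mathrm{Unif}(C)\otimes m_\alpha$ under $(t,z)\mapsto y+te+\delta z$. Define $m^C$ from $m$ in the same way. The *successors* of $S$ are the segments $(y+\delta z,I',w\tilde m\{z\})$, where $I'$ is a flank and $z\in\operatorname{supp}\tilde m$.

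The successors have total mass $(1-\rho)|S|$. Hence, summing over all generations,

$$\sum_Cc_C=1-(1-\rho)^U.\tag{3.2}$$

Let $m'$ be the sum of all the $m^C$ and of the weighted length measures on the segments of generation $U$. This is a probability measure. Finally, add one source with position $e$, amplitude 1, direction $e$ and measure $m'$. Then (S1) holds with $m'$ in place of $m$.

*Proof of* (S2). Fix a middle $C$. Let $\bar f(z)$ be the mean of $f(y+te+\delta z)$ over $t\in C$, and let $F=(\bar f-\bar f(0))/\delta$, which is admissible in (S2). The copy of $\alpha$ contributes its random coefficient times

$$c_C\Big(\sigma_\alpha F(x_\alpha)-\int\partial_{i_\alpha}F\,dm_\alpha\Big)+w\kappa\sigma_\alpha\big(f(y+t_Ce+\delta x_\alpha)-\bar f(x_\alpha)\big)+w\kappa\sigma_\alpha\bar f(0).$$

Sum over $\alpha$, and take the supremum and the expectation. Each of the three terms gives at most $\varepsilon c_C$. For the first this is (S2). For the second, use $|C|=\kappa\delta$ and the choice of $\kappa$. For the third, use $|\bar f(0)|\le1+|y|_1$ and (3.1). So all the copies together contribute at most $3\varepsilon$.

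For the new source, let $S(f)$ be $w$ times the increment of $f$ along $S$. We claim that

$$\Big|S(f)-\sum_{C\text{ middle of }S}\int\partial_ef\,dm^C-\sum_{S'\text{ successor of }S}S'(f)\Big|\le2w\delta R+2nw\delta\kappa\varepsilon\le3\varepsilon\rho|S|.$$

Indeed, replacing $m$ by $\tilde m$ in each $m^C$ changes the first sum by at most $2nw\delta\kappa\varepsilon$. The two sums then telescope to the $\tilde m$-average of $w$ times the increment of $f$ along $y+\delta z+Ie$, and this is within $2w\delta R$ of $S(f)$. Adding over all treated segments and using (3.2), we get $|f(e)-\int\partial_ef\,dm'|\le3\varepsilon$. Thus (S2) holds with $6\varepsilon$.

*Proof of* (S3). For color $K+1$, multiply the coordinate along $e$ by the sign of the new source. Now fix $k\le K$. Let $f^C$ be the centered function given by (S3) for the signs of the copies attached to $C$. Let $\psi_C$ be the continuous function equal to 1 on $C$, affine on its two flanks, and zero elsewhere. Writing $t$ for the coordinate along $e$ and $z^S$ for the coordinates reserved for $S$, set

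$$F=\sum_S\theta_S\sum_{C\text{ middle of }S}\psi_C(t)\,\delta_S\,f^C(z^S/\delta_S).\tag{3.3}$$

The numbers $\theta_S\in\{0,1\}$ are defined recursively. On $S$, only the terms of its ancestors can be nonzero, and they are affine in $t$ there. Let $s_S$ be the slope of their sum, and put $\theta_S=1$ exactly when $|s_S|\le\varepsilon$.

Let $\mathscr Y$ consist of 0 and of the points $y_S+\delta_Sz$, where $z$ is a source position or an atom of $\tilde m$ in the average chosen for $S$. As $|f^C(z)|\le2R$, the function

$$t\mapsto F(y_S+\delta_Sz+te)-F(y_S+te)$$

has Lipschitz constant at most $\Delta:=8R\rho/\kappa$. It vanishes outside $I_S$, and vanishes identically if $|s_S|>\varepsilon$. By induction, $F$ is $(\varepsilon+\Delta)$-Lipschitz on each line $y+\mathbb Re$, $y\in\mathscr Y$.

For fixed $t$, each $S$ contributes at most one term to (3.3), and different segments use different coordinates. So, if $\Delta\le\varepsilon$, then $F$ is 1-Lipschitz on $\mathscr Y+\mathbb Re$ for the norm $d_k+2\varepsilon|\cdot|_1$. This set contains 0 and all the sources. Let the new $f_k$ be an extension from this set with the same constant.

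The slope $s_S$ is a sum of at most $U$ martingale differences bounded by $\Delta$, whence $\Pr\{\theta_S=0\}\le U\Delta^2/\varepsilon^2$. Both $\theta_S$ and the terms of the ancestors of $S$ are independent of the signs attached to the middles of $S$. The expectation in (S3) is therefore at least

$$(1-\varepsilon)\big(1-(1-\rho)^U\big)\big(1-U\Delta^2/\varepsilon^2\big).$$

This tends to $1-\varepsilon$ as $\rho\to0$, which completes the proof. □

**THEOREM 3.2.** *Let $\nu$ be an absolute norm on $\mathbb R^N$ and $\eta>0$. There are a finite pointed metric space $M$ and measures $p_1,\dots,p_N$ on it such that, for all $a\in[0,1]^N$, the measure $p_a=\sum a_k^2p_k$ satisfies*

$$\big|\gamma_\infty(p_a)-\sqrt{2/\pi}\,\nu(a)\big|\le\eta,\qquad\gamma^*(p_a)\le\nu(a)+\eta.$$

PROOF. Take an $\varepsilon$-system with colors $(k,l)$, $k\le N$, $l\le L$, and equip $\mathbb R^D$ with the norm

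$$\mathbf N(x)=\nu\Big(\Big(\frac1L\sum_{l\le L}d_{kl}(x)\Big)_{k\le N}\Big).$$

Let $M$ consist of 0 and the $x_\alpha$. Let $p_k=\sum\sigma_\alpha^2\delta_{x_\alpha}$, the sum being over the sources with colors $(k,l)$, $l\le L$. Then $\xi^s_{p_a}=_d\sum\sigma_\alpha\xi_\alpha\delta_{x_\alpha}$ with independent symmetric $\xi_\alpha$. For $\alpha$ of color $(k,l)$ we have $\mathbb E\xi_\alpha^2=a_k^2$ and $\mathbb E|\xi_\alpha|\le c_sa_k$, where $c_\infty=\sqrt{2/\pi}$ and $c_s=1$ otherwise. Below, $C_1$ denotes constants depending only on $\nu$ and $L$.

Let $h_\alpha=dm_\alpha/dm$ and $Y_{kl}(x)=\sum_{\alpha\text{ of color }(k,l)}|\xi_\alpha|h_\alpha(x)$. By extension and smoothing, (1.1) may be computed with $C^1$ functions on $\mathbb R^D$ that are 1-Lipschitz for $\mathbf N$. So (S2) gives

$$\gamma_s(p_a)\le C_1\varepsilon+\int\mathbb E\,\nu\Big(\Big(\frac1L\sum_lY_{kl}(x)\Big)_k\Big)\,m(dx).$$

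The $Y_{kl}(x)$ are independent. By (S1), their means are at most $c_sa_k$ and their second moments at most 1. Hence

$$\gamma_s(p_a)\le C_1\varepsilon+c_s\nu(a)+L^{-1/2}\sum_k\nu(e_k).$$

For the lower bound, write $\xi_\alpha=a_kr_\alpha|g_\alpha|$ in the Gaussian case. Choose $v\ge0$ of dual norm at most 1 with $\sum v_ka_k=\nu(a)$, and let $f=L^{-1}\sum_{k,l}v_kf_{kl}$. By (S3), $f$ is $(1+C_1\varepsilon)$-Lipschitz for $\mathbf N$, and

$$\mathbb E\int f\,d\xi^\infty_{p_a}\ge(1-\varepsilon)\sqrt{2/\pi}\,\nu(a).$$

Now take $L$ large and then $\varepsilon$ small. □

## 4. Passage to three dimensions I: networks

This section and the next prove the following theorem. Their notation is independent of that of Section 3.

**THEOREM 4.1.** *Let $M$ be a finite pointed metric space and $\eta>0$. There are finitely many maps $\iota_j:M\to[0,1]^3$ and numbers $w_j>0$, with $\sum w_j^2\le\eta$, such that for every finite measure $p$ on $M$ the measure $Tp=\sum_jw_j^2\,\iota_j(p)$ satisfies*

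$$|\gamma_\infty(Tp)-\gamma_\infty(p)|\le\eta|p|^{1/2},\qquad\gamma^*(Tp)\le\gamma^*(p)+\eta|p|^{1/2}.$$

Here $\iota_j(p)$ is the image measure. Rescaling the metric and the $w_j$, we may assume that $M=\{0,\dots,r\}$ has base point 0 and metric $\varrho\le1$.

A *flow* $J$ is a finite linear combination of oriented segments in $\mathbb R^3$ parallel to the axes, regarded as a vector measure with total variation $|J|$. Its boundary is defined by $\partial[x,y]=\delta_y-\delta_x$, and $\|\partial J\|\le|J|$. An *$i$-wire* $\omega$ is a line in the $i$th coordinate direction with a weight $m(\omega)>0$. Several wires may lie on the same line. A flow along $\omega$ is identified with its intensity, a step function $S_\omega$ on the line.

A *network* consists of a box $B=\prod_{i\le3}[0,b_i]$, finitely many wires meeting $B$, finitely many maps $\iota_j:M\to B$ with numbers $w_j,c_j>0$, and a rule. The rule assigns to each family $(\mu_j)$ of signed measures on $M$ a $C^1$ function $f$ on $\mathbb R^3$, a flow $S_\omega$ along each wire, and a further flow $H$. We require that:

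(N1) The rule is Borel and odd, $f$ ranges over a finite set of functions, and the jumps of the $S_\omega$ lie in a fixed finite set.

(N2) The function $f$ vanishes outside the interior of $B$, and the flows are supported in $B$.

(N3) With $\Xi:=\sum w_j\iota_j(\mu_j)$, we have $\partial(H+\sum_\omega S_\omega)=\Xi-\Xi(\mathbb R^3)\delta_0$.

An *input* is a family of independent symmetric random measures $\mu_j$ with $\mathbb E|\mu_j|^2\le1$. Put $A=\sum c_j\mathbb E\|\mu_j\|$. The *characteristics* of a network are

$$c=\sum c_j,\qquad q=\Big(\sum w_j^2\Big)^{1/2},\qquad L_i=\sup|\partial_if|,$$

together with the following suprema over all inputs:

$$\alpha=\sup\Big(A-\mathbb E\int f\,d\Xi\Big),\qquad\beta=\sup\big(\mathbb E|H|-A\big),$$

$$D_i=\sup\sum_{i\text{-wires}}m(\omega)\,\mathbb E\int_\omega(\partial_if)^2,\qquad R_i=\sup\sum_{i\text{-wires}}\frac1{m(\omega)}\,\mathbb E\int_\omega S_\omega^2.$$

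Note that $0\le A\le c$. The last two quantities are the energies of a potential and of a current, the weights being conductivities.

For $k\in\{0,1,2,3\}$, a network is *$\eta$-good of order $k$* if:

(G1) Its wires have directions $i\le k$, and $H$ uses only directions $i\ge\min(k+1,3)$.

(G2) $c=1$, $\alpha\le\eta$, $\beta\le\eta$, and $D_i,R_i\le\eta$ for $i\le k$.

(G3) $L_3\le1+\eta$, $L_i\le\eta$ for $k<i<3$, and $q\sum_{i>k}b_i\le\eta$.

At order 0 there are no wires, and $f$ and $H$ show that $\mathbb E\|\Xi\|$ is close to $A$. We start from order 3.

**LEMMA 4.2.** *For every $\eta>0$ there is an $\eta$-good network of order 3.*

PROOF. We use one map, $\iota(a)=(a,a,0)$, with $w=c=1$. Assign distinct positive multiples $z_{ab}$ of 3 to the pairs $a<b$, and let $z'_{ab}=z_{ab}+\varrho(a,b)$. Consider the lines, parametrized by $t\in\mathbb R$,

$$Z_a=\{(a,a,t)\},\qquad X_{ab}=\{(t,a,z_{ab})\},\qquad Y_{ab}=\{(b,t,z'_{ab})\}.$$

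Give them the labels $a$, $a$ and $b$, respectively. Lines with different labels do not meet.

Given $\mu$, duality provides a 1-Lipschitz $\phi$ on $M$, taken from a fixed finite set, with $\phi(0)=0$ and $\int\phi\,d\mu=\|\mu\|$. It also provides numbers $\pi_{ab}$ such that

$$\mu-\mu(M)\delta_0=\sum_{a<b}\pi_{ab}(\delta_b-\delta_a),\qquad\sum|\pi_{ab}|\varrho(a,b)=\|\mu\|,\qquad\sum|\pi_{ab}|\le|\mu|.$$

Prescribe the value $\phi(a)$ on all the lines with label $a$. On each vertical line $\{(u,v,t)\}$ with $u,v\in\mathbb Z$, the prescribed values are 1-Lipschitz. Indeed, two points on it with different labels either are at heights $z_{ab}$ and $z'_{ab}$ for one pair, or are at distance at least 2. Extend these values to a $C^1$ function $g_{uv}(t)$ with $|g_{uv}|\le2$ and $|g'_{uv}|\le1+\eta/2$.

Take a smooth $\chi\ge0$, vanishing outside $(-1,1)$, with $\sum_u\chi(t-u)=1$. Then

$$g(x)=\sum_{u,v}\chi(x_1-u)\chi(x_2-v)g_{uv}(x_3)$$

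has the prescribed constant value on each labelled line. Let $f(x)=g(x)\psi(x/R)$, where $\psi$ is smooth, $0\le\psi\le1$, $\psi=1$ near 0, and $\psi=0$ outside $(-1,1)^3$. The box is $[-R,R]^3$, with $R$ large.

Send the amount $\pi_{ab}$ along the path

$$(a,a,0)\to(a,a,z_{ab})\to(b,a,z_{ab})\to(b,a,z'_{ab})\to(b,b,z'_{ab})\to(b,b,0).$$

Its third segment goes into $H$. The others lie on labelled lines, which we make wires of weight $\sqrt R$. Also send $\mu(M)$ along

$$(-R,-R,-R)\to(0,-R,-R)\to(0,0,-R)\to(0,0,0),$$

using three more wires of weight $R^2$. The function $f$ vanishes on these three.

We have $\int f\,d\Xi=\|\mu\|=|H|$ and $L_3\le1+\eta/2+O(1/R)$. On a labelled line of direction $i$, $\int(\partial_if)^2=O(1/R)$. Hence $D_i$ and $R_i$ are $O(R^{-1/2})$. All the choices can be made Borel in $\mu$, and replacing the rule by its odd part preserves these bounds. It remains to translate the corner $(-R,-R,-R)$ to the origin. □

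## 5. Passage to three dimensions II: removal of a direction

The flows on the wires of Lemma 4.2 have small energy, but not small total variation. We will place many small copies of the network along one another's $k$-wires. Their values of $A$ add up, while their flows in direction $k$ add like independent centered variables. The energies in the directions that are not yet treated remain small.

**PROPOSITION 5.1.** *Let $k\in\{1,2,3\}$ and $0<\eta<1$. If there is an $\eta$-good network of order $k$, then there is a $C\eta^{1/3}$-good network of order $k-1$ with box $[0,1]^3$ and $q\le\eta$.*

In this section $C$ denotes absolute constants.

PROOF. Let $\mathscr N$ be the given network and $b_i$ the sides of its box. If $k<3$, stretch the $k$th coordinate by a large factor, and multiply the weights of the $k$-wires by the same factor. This preserves (G1)–(G3) and gives $L_k(\mathscr N)\le\eta$.

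For each $i\le k$, add an *axial wire* along the $i$th axis. It carries no flow, and $f$ vanishes on it. Choose its weight $m_i$ so that

$$q(\mathscr N)^2b_i/m_i\le\eta\quad(i\le k),\qquad U:=b_k\sum_{k\text{-wires}}m(\omega)\ \text{ is an integer}.\tag{5.1}$$

Put $\tau=\eta^{1/3}$.

We construct a network in $U$ rounds. At every stage its box is the unit cube, its characteristics are finite, its wires have directions at most $k$, and $H$ has directions at least $k$. Its $k$-wires meet the open cube and have total weight 1. Initially there are no maps $\iota_j$, the function and the flows are zero, and there is one $k$-wire through the center.

We now describe a round. Unmarked characteristics refer to the current network, and a superscript $+$ to the next one. The round depends on $\varepsilon>0$ and on an integer $K$. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly over inputs, by taking first $\varepsilon$ small and then $K$ large. The two directions other than $k$ are called *transversal*.

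*Flattening.* Let $Y\subset\mathbb R$ be a finite set containing 0, 1, the coordinates of all the points $\iota_j(a)$, and the constant coordinates of all the wires. Choose a $C^1$ function $\zeta$, with $0\le\zeta'\le1+\varepsilon$, which equals $y$ in a neighborhood of each $y\in Y$. Let $f^\circ$ be $f$ composed with $\zeta$ in each transversal coordinate. This leaves $f$ unchanged at the points $\iota_j(a)$ and on the $k$-wires. It does not increase $L_k$, and it multiplies $L_i$ and $D_i$, $i\ne k$, by at most $1+\varepsilon$.

*Tubes.* Set

$$n=K^3,\qquad h=\frac1{Knb_k},\qquad\lambda_i=\begin{cases}h,&i\ge k,\\h/K^2,&i<k,\end{cases}\qquad\Delta=2nh\max_ib_i=O(1/K).$$

Number the current $k$-wires $\omega_1,\omega_2,\dots$, and let $y^t_i$ be the transversal coordinates of $\omega_t$. Define

$$T_t=\{x:\ 0\le x_k\le1,\ \ x_i\in y_i^t+t\Delta+[0,n\lambda_ib_i]\text{ for }i\ne k\}.$$

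For large $K$, the following holds for each transversal $i$:

(5.2) The projections of the tubes on the $i$th axis are pairwise disjoint subsets of $(0,1)\setminus Y$, and $\zeta=y_i^t$ near the projection of $T_t$.

In particular, on $T_t$ the function $f^\circ$ depends only on $x_k$, and repeats the values of $f$ on $\omega_t$.

*Copies.* Cut $T_t$ into *cells* with sides $\lambda_ib_i$. They form $K$ consecutive *blocks* of $n\times n\times n$ cells. In each cell $V$, with lowest corner $o_V$, place a copy of $\mathscr N$ by the map $x\mapsto o_V+(\lambda_ix_i)_i$, with new indices $j$. Let

$$w=w_V=\frac{b_k\,m(\omega_t)}{Un^2}.$$

In the copy, multiply the function by $h$, the $w_j$ and the intensities of the flows by $w$, the $c_j$ by $wh$, and the weights of the $i$-wires by $w\lambda_i/h$. Call the resulting objects $f_V,\Xi_V,H_V,S_V$. An $i$-wire of $\mathscr N$ gives the same weighted line in all the cells of a row of $T_t$ in direction $i$. We count it once per row, as a *row wire*.

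The scaling multiplies $A$, $\int f\,d\Xi$, $|H|$ and all the energies by $wh$. It leaves $L_i$ unchanged for $i\ge k$. Direct computation gives

$$\sum_{V\subset T_t}w_Vh=\frac{m(\omega_t)}U,\qquad\sum_Vw_V^2=O(K^{-2}).\tag{5.3}$$

The row wires of direction $k$ in $T_t$ have total weight $m(\omega_t)$, and they replace $\omega_t$. The row wires of directions $i<k$ have total weight $O(1/K)$. The old wires of directions $i<k$ are kept. By (5.2), these old wires miss all the tubes, and a row wire misses the interiors of all the cells outside its row.

*The new function.* A cell of $T_t$ is *critical* if its closed range of $x_k$ contains a possible jump of $S_{\omega_t}$. The proportion of critical cells is $o(1)$. Let $\theta_V=1$ if $V$ is not critical and $|\partial_kf^\circ|\le\tau$ on $V$, and let $\theta_V=0$ otherwise. Set

$$f^+=f^\circ+\sum_V\theta_Vf_V.$$

*The new flows.* Keep $H$ and the flows on the old wires of directions $i<k$. Add all the $H_V$ to $H$, and put the $S_V$ on the row wires. Let $Q_V=\Xi_V(\mathbb R^3)$. These variables are independent and centered, with $\mathbb EQ_V^2\le w_V^2q(\mathscr N)^2$. Three further operations give (N3).

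(i) Each new $k$-wire $\omega$ in $T_t$ receives the fraction $m(\omega)/m(\omega_t)$ of $S_{\omega_t}$. To preserve the boundary, at each possible jump we join $\omega_t$ to $\omega$ by two transversal segments, carrying that fraction of the jump.

(ii) In each block the corners $o_V$ form a grid. Send $Q_V$ from the lowest corner of the block to $o_V$, using $Q_V$ times the unit flow of Lemma A.1. Edges of direction $i\le k$ lie on copies of the axial wires, and their flow is put there. The flow on the other edges is added to $H$.

(iii) Send the total charge of each block from the origin to its lowest corner, first along the $k$th axis and then along two transversal segments.

Call the segments in (i) and (iii) *connectors*. For each of them, let $l\le1$ be its length and let $u>0$ bound the $L_2$ norm of its intensity over all inputs. These bounds can be chosen so that

$$\sum_{\text{connectors}}u\sqrt l=O(K^{-1/2}).\tag{5.4}$$

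Indeed, in (i) the jumps are bounded in $L_2$, by (N1) and the finiteness of $R_k$. So there $\sum u=O(1)$ and $l=O(1/K)$. In (iii) there are $O(K)$ connectors, each with $u=O(n^{3/2}w)=O(K^{-3/2})$.

Connectors of direction at least $k$ are added to $H$. Each of the others receives a wire of its own, of weight $u\sqrt l$.

The line of a transversal connector misses the interior of every noncritical cell. For the first transversal segment in (i) or (iii), this is because its constant transversal coordinate belongs to $Y$. For the second, (5.2) shows that the line meets only $T_t$. In (i) it does so at the level of a possible jump, and in (iii) along a face.

This defines the next network. It satisfies (N1)–(N3), oddness following from the fact that $\theta_V$ is even.

**CLAIM 5.1.1.** *For $i\le k$, we have $D_i^+\le D_i+\eta/U+o(1)$ and $R_i^+\le R_i+C\eta/U+o(1)$. Also, $\beta^+\le\beta+C\eta/U+o(1)$.*

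PROOF. The functions $f_V$, the flows $S_V$ and the flows in (ii) are centered. They are independent of the old input, which determines $f^\circ$, the $\theta_V$ and the old flows. So there are no cross terms between old and new contributions to the energies. By (5.3), the $f_V$ and $S_V$ contribute at most $\eta/U$ to each energy.

On the new $k$-wires, $f^\circ$ and the flows distributed in (i) have exactly the old energies. For $i<k$, the energy of $f^\circ$ on the old wires is at most $(1+\varepsilon)D_i$. On the new $i$-wires it is $o(1)$, since their total weight tends to zero and $L_i<\infty$. The functions $\theta_Vf_V$ vanish on the wires of the connectors. By (5.4), the connectors add $o(1)$ to $R_i$ and to $\mathbb E|H|$.

It remains to consider (ii). If $J_e$ is the intensity on an edge $e$, then independence and Lemma A.1 give, in each block,

$$\sum_e\mathbb EJ_e^2\le Cn^3w^2q(\mathscr N)^2.$$

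An edge of direction $i\le k$ has length $\lambda_ib_i$ and weight $m_iw\lambda_i/h$. By (5.1), the block adds at most $C\eta\,n^3wh$ to $R_i$. For the edges of directions $i>k$, the Cauchy–Schwarz inequality and (G3) bound the expected total variation by

$$Cn^3wh\,q(\mathscr N)\sum_{i>k}b_i\le C\eta\,n^3wh.$$

Finally, $\mathbb E|H_V|$ exceeds the contribution of $V$ to $A$ by at most $\eta wh$. Summing with (5.3) proves the claim. □

**CLAIM 5.1.2.** *We have $\alpha^+\le\alpha+(\eta+4D_k/\tau^2)/U+o(1)$, and*

$$L_k^+\le\max\big(L_k,\ \tau+L_k(\mathscr N)\big),\qquad L_i^+\le\max\big(L_i,\ L_i(\mathscr N)\big)+o(1)\quad(i>k).$$

PROOF. The bounds on the slopes follow from the definition of $\theta_V$, and from the fact that the transversal derivatives of $f^\circ$ vanish on the tubes. By independence and centering,

$$\mathbb E\int f^+d\Xi^+=\mathbb E\int f\,d\Xi+\sum_V\Pr\{\theta_V=1\}\,\mathbb E\int f_V\,d\Xi_V.$$

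The contribution of $V$ to $A$ lies in $[0,w_Vh]$. Consequently,

$$\alpha^+\le\alpha+\eta/U+\sum_Vw_Vh\Pr\{\theta_V=0\}.$$

Recall that $f$ ranges over finitely many $C^1$ functions. So, for large $K$, if $|\partial_kf^\circ|$ exceeds $\tau$ somewhere on a cell, it exceeds $\tau/2$ on the whole cell. The last sum is then at most

$$\frac1U\sum_tm(\omega_t)\int_{\omega_t}\Pr\{|\partial_kf|>\tau/2\}+o(1)\le\frac{4D_k}{\tau^2U}+o(1).\qquad\square$$

By (5.3), we also have $c^+=c+1/U$ and $q^+=q+o(1)$. Perform $U$ rounds, choosing the parameters so that the errors $o(1)$ in each characteristic add up to at most $\eta$. Then $D_k\le2\eta$ throughout. At the end, $c=1$, $q\le\eta$, and

$$\alpha\le C\eta^{1/3},\qquad\beta\le C\eta,\qquad D_i,R_i\le C\eta\ \ (i\le k),\qquad L_i\le L_i(\mathscr N)+2\eta^{1/3}\ \ (i\ge k).$$

The $k$-wires have total weight 1, and their flows have supports of length at most 1. By the Cauchy–Schwarz inequality,

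$$\mathbb E\sum_{k\text{-wires}}\int_\omega|S_\omega|\le R_k^{1/2}\le C\eta^{1/2}.$$

Add these flows to $H$ and delete the $k$-wires. The resulting network is $C\eta^{1/3}$-good of order $k-1$. □

PROOF OF THEOREM 4.1. Lemma 4.2 and three applications of Proposition 5.1 give, for any $\eta'>0$, an $\eta'$-good network of order 0 in the unit cube with $q\le\eta'$. By (N3), $\|\Xi\|\le|H|$. Moreover, $f$ is $(1+3\eta')$-Lipschitz and $f(0)=0$. Hence, for every input,

$$\Big|\mathbb E\Big\|\sum_jw_j\iota_j(\mu_j)\Big\|-\sum_jc_j\mathbb E\|\mu_j\|\Big|\le4\eta'.\tag{5.5}$$

By (2.1), $\xi^s_{Tp}=_d\sum_jw_j\iota_j(\mu_j)$, where the $\mu_j$ are independent and distributed as $\xi_p^{sw_j^2}$. Since $\mathbb E|\mu_j|^2\le(r+1)|p|$, homogeneity and (5.5) give

$$\Big|\gamma_s(Tp)-\sum_jc_j\gamma_{sw_j^2}(p)\Big|\le4\eta'\sqrt{(r+1)|p|},\qquad0<s\le\infty.$$

As $\sum c_j=1$, the theorem follows by taking $\eta'$ small. □

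## 6. The central limit theorem for mixtures

PROOF OF THEOREM 1.2. Apply Theorem 3.2 to the norm $\sqrt{\pi/2}\,\nu$, and then Theorem 4.1 to the resulting space $M$. The masses $|Tp_k|$ can be made as small as we wish. Put

$$Q_k=Tp_k+(1-|Tp_k|)\delta_0.$$

Mass at the origin does not affect $\gamma_s$, so $\gamma_s(Q_\lambda)=\gamma_s(Tp_a)$ with $a=\sqrt\lambda$. Now $\nu(\sqrt\lambda)$ is bounded away from zero on probability vectors, and $\sqrt{\pi/2}<3/2$. Taking the errors small enough, we obtain for all $\lambda$

$$|\gamma_\infty(Q_\lambda)-\nu(\sqrt\lambda)|\le\frac\varepsilon2\nu(\sqrt\lambda),\qquad\gamma^*(Q_\lambda)\le\frac32\nu(\sqrt\lambda),\qquad\|Q_\lambda\|\le\frac\varepsilon2\nu(\sqrt\lambda).\tag{6.1}$$

Lemma 2.1 gives the result. □

PROOF OF THEOREM 1.3. For $j\ge1$, let $z_j=(2^{-j},0,0)$ and $r_j=2^{-j}/16$. The balls $B(z_j,4r_j)$ are pairwise disjoint. Take laws satisfying (6.1) with $\varepsilon=1$, indexed by the half-open dyadic intervals $I\subset[0,1)$ of length $2^{-j}$, for the norm

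$$\nu_j(a)=2^{j/2}r_j^{-1}\max_I|a_I|.$$

Let $Q_{j,I}$ be their images under $x\mapsto z_j+r_jx$, and let $A_j$ be the union of the supports of these images. With $I_j(\theta)$ the interval containing $\theta$, define

$$Q_\theta=\sum_{j\ge1}2^{-j}Q_{j,I_j(\theta)}.$$

For $P=\int Q_\theta\,\pi(d\theta)$, put

$$p_j=P|_{A_j}=2^{-j}\sum_I\pi(I)Q_{j,I},\qquad u_j=\max_{|I|=2^{-j}}\sqrt{\pi(I)}.$$

Condition (1.3) is equivalent to $\sum u_j<\infty$. Let $\|\cdot\|_j$ denote (1.1) with base point $z_j$. By (6.1) and (2.1),

$$\mathbb E\|\xi^\infty_{p_j}\|_j\ge\tfrac12u_j,\qquad\sup_s\mathbb E\|\xi_{p_j}^s\|_j\le\tfrac32u_j.\tag{6.2}$$

Let $G_n=\sqrt n(P_n-P)=\sum_jG_n|_{A_j}$.

Suppose that $\sum u_j<\infty$. Since $\|\mu\|\le\|\mu\|_j+2^{-j}|\mu(\mathbb R^3)|$, Lemma 2.1 and (6.2) give

$$\sup_n\mathbb E\Big\|\sum_{j>J}G_n|_{A_j}\Big\|\le4\sum_{j>J}\big(\tfrac32u_j+2^{-j}\big)\to0\qquad\text{as }J\to\infty.$$

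For fixed $J$, the sum over $j\le J$ converges in law by the finite-dimensional central limit theorem. The usual approximation argument [Ledoux and Talagrand (1991), Section 10.1] shows that $P$ satisfies the CLT.

Suppose now that $\sum u_j=\infty$. A 1-Lipschitz function vanishing at $z_j$ can be truncated at $\pm(4r_j-|x-z_j|)^+$ without changing it on $A_j$. A finite sum of such functions, supported in disjoint balls, is 1-Lipschitz on $\mathbb R^3$. Therefore

$$\sqrt n\,W_1(P_n,P)\ge\sum_{j\le J}\|G_n|_{A_j}\|_j\ \to_d\ \sum_{j\le J}\|\xi_j-gp_j\|_j\ \ge\ \sum_{j\le J}\|\xi_j\|_j-|g|,$$

where the $\xi_j=_d\xi_{p_j}^\infty$ are independent and $g$ is standard normal. The Gaussian Poincaré inequality gives $\operatorname{Var}\|\xi_j\|_j\le2^{-j}$. So $\sum_{j\le J}\|\xi_j\|_j$ has variance at most 1, while its mean tends to infinity with $J$ by (6.2). Hence $\sqrt n\,W_1(P_n,P)\to\infty$ in probability. □

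PROOF OF COROLLARY 1.4. Regard $[0,1]^3$ as a face of $[0,1]^d$. For (a), take $P=\int_0^1Q_\theta\,d\theta$ from Theorem 1.3. Any $\Psi$ as in the statement is infinite at every $Q_\theta$, hence at $P$ by (1.2).

For (b), apply Theorem 1.2 to the maximum norm on $\mathbb R^N$ with $\varepsilon=1/2$, and let $\bar Q=N^{-1}\sum Q_k$. If the $\Psi_n$ existed, (1.2) would give $\min_ke_n(Q_k)\le C^2e_n(\bar Q)$ for all $n$. Multiplying by $\sqrt n$ and letting $n\to\infty$, we would get $1\le3C^2N^{-1/2}$, which is false for large $N$. □

## APPENDIX

The following is the familiar boundedness of effective resistance in three-dimensional grids [see Lyons and Peres (2016), Chapter 2, for background]. We include a proof in the form used above.

**LEMMA A.1.** *Between any two vertices of the grid $\{0,\dots,n-1\}^3$ there is a unit flow whose squared edge values add up to at most an absolute constant.*

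PROOF. It suffices to carry a unit mass from a vertex $v$ to the uniform distribution on the grid. Choose nested discrete cubes $\{v\}=V_0\subset V_1\subset\cdots$ with sides $\min(2^j,n)$, ending with the whole grid. Pass from the uniform law on $V_j$ to that on $V_{j+1}$ by changing one marginal at a time. Each of the three moves takes place along parallel lines of mass at most $4^{-j}$. So no edge carries more than $4^{-j}$, and at most $3\cdot8^{j+1}$ edges are used. This flow has $\ell_2$ norm at most $(24\cdot2^{-j})^{1/2}$, which is summable in $j$. □
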